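\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sw}{\mathsf{w}}

\title{The Exact Order of the Wasserstein-2 Distance between\\ Elliptic Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the Wasserstein-2 ($W_2$) distance between the path laws of two autonomous elliptic stochastic differential equations (SDEs) on $\R^d$ with regular coefficients and a common regular initial density. It is the sum of a weighted $H^{-2}$ norm of the difference of the drifts and a weighted $H^{-1}$ norm of the difference of the diffusion matrices. The upper bound also holds for time-dependent coefficients. For this class of equations it improves the estimate of Xia, Li, Shen and Chou by two derivatives in the drift and one in the diffusion. The lower bound answers their question of whether a small $W_2$ loss suffices to reconstruct an SDE, and it gives the optimal stability exponents.
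\end{abstract}

\noindent\textbf{Keywords:} Wasserstein distance, stochastic differential equation, inverse problem, negative Sobolev norm, Malliavin calculus

\section{Introduction}

A common way to learn a stochastic differential equation (SDE)
\begin{equation}\label{sde}
\dd X_t=f(X_t,t)\,\dd t+\sigma(X_t,t)\,\dd B_t,\qquad t\in[0,T],
\end{equation}
from sample paths is to adjust the coefficients of a model
\begin{equation}\label{sdehat}
\dd \hat X_t=\hat f(\hat X_t,t)\,\dd t+\hat\sigma(\hat X_t,t)\,\dd \hat B_t
\end{equation}
until its law $\hat\mu$ is close to the law $\mu$ of $X$ \citep{kidger,xiaA}. What such a procedure can recover depends on which errors in the coefficients are visible to the chosen distance between laws.

\citet{xiaA} proposed the Wasserstein distance $W_2(\mu,\hat\mu)$ with the $L^2([0,T])$ cost. Their Theorem~1 bounds it, in dimension one, by the second moment of $f-\hat f$ and the second and fourth moments of $\sigma-\hat\sigma$ along a trajectory. They asked whether the distance in turn controls these errors. \citet{xiaB} extended the upper bound to multidimensional jump-diffusions, using second moments only. They also gave a lower bound for a time-decoupled distance, which compares one-time marginals. That distance cannot control a norm of the errors in general, because different SDEs can have the same marginals. \citet{yuli} discuss this obstruction and prove identifiability for generic initial densities.

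Other stability results relax the assumptions or the norms. For elliptic equations with singular coefficients, \citet{gl} bound the pathwise error by a $W^{-1,p}$ norm of $f-\hat f$ and a Lebesgue norm of $\sigma-\hat\sigma$. \citet{birrell} bounds time-averaged observables, uniformly in $T$, by supremum norms of the errors. The pathwise estimates just mentioned drive both equations with the same noise. In dimension one this coupling is optimal among bicausal couplings \citep{bt,bkr}. However, $W_2$ allows all couplings, and \citet{ajk} used this freedom to improve on the strong rate of the Euler scheme.

In this paper we identify the norm of the coefficient errors that $W_2$ measures. A finite-dimensional analogue is the comparison between $W_2$ and the $\dot H^{-1}$ norm of a difference of densities \citep{peyre}. That comparison does not apply here, since path laws with different diffusion matrices are typically mutually singular.

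\section{Definitions and Outline}

Write $a=\sigma\sigma^{\top}$ and $\hat a=\hat\sigma\hat\sigma^{\top}$. The path laws depend on the diffusion coefficients only through these matrices, so we take $\sigma=a^{1/2}$ and $\hat\sigma=\hat a^{1/2}$. The two equations always have the same initial law.

\begin{definition}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2([0,T];\R^d)$. We set $W_2^2(\mu,\hat\mu)=\inf\E\|X-\hat X\|^2$, with the infimum over all couplings of $X\sim\mu$ and $\hat X\sim\hat\mu$.
\end{definition}

\begin{definition}
For $K\ge2$, the class $\mathcal C(K)$ consists of the pairs $(f,a)$ on $\R^d\times[0,T]$ such that $a\ge K^{-1}I$, and the entries of $f$ and $a$ and their spatial derivatives up to order $8$ are continuous and bounded by $K$.
\end{definition}

\begin{definition}
A smooth positive probability density $\rho$ on $\R^d$ is \emph{admissible} if it has a finite second moment and every derivative of $\log\rho$ of positive order is bounded. For $n\in\mathbb Z$, the space $H^n_\rho$ has the norm
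\[
\|g\|_n=\|\sqrt\rho\,g\|_{H^n(\R^d)}=\|(1-\Delta)^{n/2}(\sqrt\rho\,g)\|_{L^2(\R^d)} .
\]
\end{definition}

For example, densities proportional to $\exp(-\sqrt{1+|x|^2})$, or to $(1+|x|^2)^{-p}$ with $2p>d+2$, are admissible. The norm $\|\cdot\|_0$ is that of $L^2(\rho)$. Our results are the following.

\begin{enumerate}
\item In Section~\ref{sec:upper} we bound $W_2(\mu,\hat\mu)$ by norms of order $-2$ of $f-\hat f$ and of order $-1$ of $a-\hat a$. The dimension is arbitrary and the coefficients may depend on time.
\item In Section~\ref{sec:lower} we prove the reverse inequality for autonomous equations. Hence, for any two autonomous pairs in $\mathcal C(K)$ and an admissible initial density,
\begin{equation}\label{main}
C^{-1}\big(\|f-\hat f\|_{-2}+\|a-\hat a\|_{-1}\big)\le W_2(\mu,\hat\mu)\le C\big(\|f-\hat f\|_{-2}+\|a-\hat a\|_{-1}\big),
\end{equation}
with $C=C(d,K,T,\rho)$.
\item In Section~\ref{sec:ex} we compare \eqref{main} with the earlier bounds on explicit examples and examine the hypotheses. Section~\ref{sec:sum} lists what remains open. The proofs of the theorems are in the appendices.
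\end{enumerate}

\section{Upper bounds on the $W_2$ distance in negative norms}\label{sec:upper}

We begin with the estimate that sharpens Theorem~1 of \citet{xiaA}.

\begin{theorem}\label{thm:upper}
Let $(f,a),(\hat f,\hat a)\in\mathcal C(K)$, and let the initial law have an admissible density $\rho$. Then, with $C=C(d,K,T,\rho)$,
\begin{equation}\label{upper}
W_2^2(\mu,\hat\mu)\le C\int_0^T\Big(\|(f-\hat f)(\cdot,t)\|_{-2}^2+\|(a-\hat a)(\cdot,t)\|_{-1}^2\Big)\dd t .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The marginal densities of both equations are comparable to $\rho$ (Lemma~\ref{lem:density}). Replacing both norms in \eqref{upper} by the larger norm $\|\cdot\|_0$ therefore gives back, on $\mathcal C(K)$ and up to constants, the diffusion estimates of \citet{xiaA,xiaB}. Our hypotheses are stronger than theirs and than those of \citet{gl}. Example~\ref{ex:hyp} shows that \eqref{upper} fails without ellipticity, and also fails if only first derivatives are bounded.

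The proof interpolates between the two generators and constructs a velocity field on path space, following the dynamic formulation of \citet{bb}. We represent a perturbation of the generator at time $s$ as a sum of displacements of the path, supported in windows of length about $4^{-l}$ around $s$. The displacements are built from the integration by parts directions of \citet{bismut} and \citet{el}, and the use of dyadic time scales is in the spirit of \citet{kmt}. The main point is that a perturbation of spatial frequency $2^j$ is carried by the windows with $l$ close to $j$. On longer windows it averages out.

The same construction works for any initial law, including a deterministic one, if the errors are measured in Besov norms. Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ near the origin. Let $\Pi_0$ be the Fourier multiplier in $x$ with symbol $\chi(\xi)$, and let $\Pi_j$, $j\ge1$, have symbol $\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$.

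\begin{theorem}\label{thm:besov}
Let $(f,a),(\hat f,\hat a)\in\mathcal C(K)$, and let the initial law have a finite second moment. Then, with $C=C(d,K,T,\chi)$ and suprema over $\R^d\times[0,T]$,
\[
W_2(\mu,\hat\mu)\le C\sum_{j\ge0}\Big(4^{-j}\|\Pi_j(f-\hat f)\|_\infty+2^{-j}\|\Pi_j(a-\hat a)\|_\infty\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:besov}.

\section{A matching lower bound and reconstruction of the coefficients}\label{sec:lower}

For autonomous equations the norms in Theorem~\ref{thm:upper} give the true size of the distance for every pair of equations.

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, suppose that the coefficients do not depend on time. Then, with $C=C(d,K,T,\rho)$,
\[
\|f-\hat f\|_{-2}+\|a-\hat a\|_{-1}\le C\,W_2(\mu,\hat\mu).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It tests frequency $2^j$ of the errors against the first two moments of increments of duration proportional to $4^{-j}$. To treat all frequencies at once under an arbitrary coupling, we use a maximal function, as in the pointwise inequality for Sobolev functions of \citet{hajlasz}.

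\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, suppose that the derivatives of both pairs up to order $m\ge8$ are bounded by $K$. Then, with $C=C(d,K,T,\rho,m)$,
\[
\|f-\hat f\|_{L^2(\rho)}\le C\,W_2(\mu,\hat\mu)^{\frac m{m+2}},\qquad
\|a-\hat a\|_{L^2(\rho)}\le C\,W_2(\mu,\hat\mu)^{\frac m{m+1}} .
\]
Neither exponent can be increased.
\end{corollary}

The inequalities follow from Theorem~\ref{thm:lower} and $\|g\|_0^{m+k}\le\|g\|_{-k}^{m}\|g\|_m^{k}$ with $k=2,1$. Optimality is shown in Example~\ref{ex:osc}. Thus, in this class, driving the population $W_2$ loss to zero recovers both $f$ and $a$. By Theorem~2 of \citet{xiaA}, replacing the paths by their piecewise constant samples on a grid of step $\Delta t$ changes $W_2$ by $O(\sqrt{\Delta t})$. So \eqref{main} also describes the discretized path loss, up to that additive error.

\section{Examples}\label{sec:ex}

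We use that $\|\cos\lambda x_1\|_n\asymp\lambda^n$ as $\lambda\to\infty$, for each $n\in\mathbb Z$. The upper bound holds because $\sqrt\rho$ lies in every $H^n(\R^d)$ and multiplication by $e^{\pm i\lambda x_1}$ translates the Fourier transform. The lower bound then follows from $\|g\|_0^2\le\|g\|_n\|g\|_{-n}$.

\begin{example}\label{ex:osc}
Let $f=0$ and $a=I$. For $m\ge8$ and large $\lambda$, let
\[
\hat f=\varepsilon_1\cos(\lambda x_1)e_1,\qquad \hat a=(1+\varepsilon_2\cos\lambda x_1)I,\qquad 0\le\varepsilon_1,\varepsilon_2\le\tfrac12\lambda^{-m}.
\]
By \eqref{main}, $W_2(\mu,\hat\mu)\asymp\varepsilon_1\lambda^{-2}+\varepsilon_2\lambda^{-1}$. The bounds of \citet{xiaA,xiaB} have order $\varepsilon_1+\varepsilon_2$. Taking one $\varepsilon_i$ equal to $\frac12\lambda^{-m}$ and the other equal to zero proves the optimality in Corollary~\ref{cor}.

The gain in the diffusion term cannot come from an adapted coupling. Let $\varepsilon_1=0$, and suppose that $X$ and $\hat X$ are martingales in a common filtration. The Kunita--Watanabe inequality and Lemma~\ref{lem:density} give
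\[
\E|X_t-\hat X_t|^2\ge\E\int_0^t\big(1-\hat a_{11}(\hat X_s)^{1/2}\big)^2\dd s\ge c\,t\,\varepsilon_2^2 .
\]
Every such coupling therefore misses $W_2$ by a factor of order at least $\lambda$.
\end{example}

\begin{example}\label{ex:hyp}
Let $d=1$, $f=0$ and $\lambda\to\infty$.

(i) \emph{Theorem~\ref{thm:upper} needs ellipticity.} Take $a=\hat a=0$ and $\hat f=\lambda^{-8}\cos\lambda x$. Then $X$ is constant in time, while $\hat X_t=\hat X_0+t\lambda^{-8}\cos\lambda\hat X_0+O(\lambda^{-15})$. Hence $W_2\ge c\lambda^{-8}$, although $\|\hat f\|_{-2}\asymp\lambda^{-10}$.

(ii) \emph{Theorem~\ref{thm:upper} needs more than one bounded derivative.} Take $a=\hat a=(1+\lambda^{-1}\cos\lambda x)^{-1}$ and $\hat f=\lambda^{-1}\cos\lambda x$. The function $u(x)=x+2\lambda^{-3}\cos\lambda x+\frac14\lambda^{-4}\cos2\lambda x$ satisfies $\frac12au''+\hat fu'=\frac12\lambda^{-2}+O(\lambda^{-3})$. By It\^o's formula, $\E\hat X_t-\E X_t=\frac t2\lambda^{-2}+O(\lambda^{-3})$. Hence $W_2\ge c\lambda^{-2}$, although $\|\hat f\|_{-2}\asymp\lambda^{-3}$.

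(iii) \emph{Inequality \eqref{upper} cannot be reversed for time-dependent coefficients.} Take $a=\hat a=1$ and $\hat f=\cos\lambda t$. Then $W_2\le\sqrt T/\lambda$, while the right side of \eqref{upper} stays bounded away from zero.
\end{example}

\section{Summary and Conclusions}\label{sec:sum}

For regular autonomous elliptic SDEs, the path-space $W_2$ distance is equivalent to the $H^{-2}_\rho\times H^{-1}_\rho$ distance between the coefficients. As a loss function it detects every error, but it damps an error of frequency $\lambda$ by $\lambda^{-2}$ in the drift and by $\lambda^{-1}$ in the diffusion matrix.

We have not tried to minimize the number of derivatives in the definition of $\mathcal C(K)$, and we have not treated unbounded coefficients. We also do not determine the exact order for deterministic initial conditions or for time-dependent coefficients. In the second case, Example~\ref{ex:hyp}(iii) suggests norms that are negative in time as well as in space.

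\appendix

\section{Auxiliary estimates}\label{app:aux}

Mollification in $x$ preserves $\mathcal C(K)$ and does not increase the right side in Theorem~\ref{thm:besov}. The mollified coefficients converge uniformly, so their path laws converge in $W_2$ by Gronwall's inequality. We may therefore assume that all spatial derivatives of the coefficients are bounded. The constants $C$ will depend on the coefficients only through $K$.

\subsection{Weighted Sobolev spaces}

Write $(g,g')_\rho=\int gg'\rho$. The following facts are immediate from the unweighted theory and the identity $\rho^{1/2}\partial_i\rho^{-1/2}=\partial_i-\frac12\partial_i\log\rho$. The space $C_c^\infty$ is dense in $H^n_\rho$, and $(\cdot,\cdot)_\rho$ identifies the dual of $H_\rho^n$ with $H_\rho^{-n}$. The map $\partial_i:H^n_\rho\to H^{n-1}_\rho$ is bounded. Multiplication by a function in $C_b^{|n|}$ is bounded on $H^n_\rho$. For $n\ge0$ we have $\|g\|_n\asymp\sum_{|\alpha|\le n}\|\partial^\alpha g\|_0$. Also, $\rho(x)\le e^{C_0|x-y|}\rho(y)$ with $C_0=\|\nabla\log\rho\|_\infty$.

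Fix $\eta\in C_c^\infty$ with integral one and vanishing moments of orders $1,2,3$. Let $\eta_j=2^{jd}\eta(2^j\cdot)$ for $j\ge0$, and let $\eta_{-1}=0$. The \emph{dyadic pieces} of $g\in C_c^\infty$ are
\[
g_j=\rho^{-1/2}\big((\eta_j-\eta_{j-1})*(\rho^{1/2}g)\big)\in C_c^\infty,\qquad j\ge0 .
\]
Their sum converges to $g$ in every $H^n_\rho$. The Fourier transform of $\eta_j-\eta_{j-1}$ is bounded by $C_N\min(z^4,z^{-N})$ for every $N$, where $z=2^{-j}(1+|\xi|^2)^{1/2}$. By Plancherel's theorem,
\begin{equation}\label{LP}
\sum_{j\ge0}4^{j(k-n)}\|g_j\|_n^2\le C_{k,n}\|g\|_k^2\qquad\text{whenever } n\ge k-3 .
\end{equation}

\begin{lemma}\label{lem:sum}
For $v_0,\dots,v_N\in H_\rho^{k+1}$, put $\epsilon_j^2=4^{-j}\|v_j\|_{k+1}^2+4^j\|v_j\|_{k-1}^2$. Then $\|\sum_jv_j\|_k^2\le C\sum_j\epsilon_j^2$. If $k=0$, then also
\[
\Big\|\max_{l\le N}\Big|\sum_{j\le l}v_j\Big|\Big\|_0^2\le C\sum_j\epsilon_j^2 .
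\]
The constant does not depend on $N$.
\end{lemma}

\begin{proof}
Multiplying by $\sqrt\rho$, we may work without the weight. For $i\le j$, the $H^k$ inner product of $v_i$ and $v_j$ is at most $\|v_i\|_{k+1}\|v_j\|_{k-1}\le2^{i-j}\epsilon_i\epsilon_j$ in absolute value. This gives the first claim. For the second, let $v=\sum_jv_j$ and $E_l=\exp(4^{-l}\Delta)$, and write
\[
\sum_{j\le l}v_j=E_lv+\Big(\sum_{j\le l}(1-E_l)v_j-\sum_{j>l}E_lv_j\Big).
\]
The Hardy--Littlewood theorem gives $\|\sup_l|E_lv|\|_0\le C\|v\|_0$. The bracket has $L^2$ norm at most $C\sum_j2^{-|j-l|}\epsilon_j$, and the squares of these bounds sum over $l$ to at most $C\sum_j\epsilon_j^2$.
\end{proof}

\begin{lemma}\label{lem:div}
For each integer $q\ge1$ there are linear operators $S_0$ and $S_\gamma$, $|\gamma|=q$, bounded from $H^n_\rho$ to $H^{n+q}_\rho$ for all $n$, such that $g=S_0g+\sum_{|\gamma|=q}\partial^\gamma S_\gamma g$.
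\end{lemma}

\begin{proof}
Let $M_\gamma$ be the Fourier multiplier with symbol $(-i\xi)^\gamma/(1+\sum_{|\gamma'|=q}\xi^{2\gamma'})$, and let $\tilde M_\gamma=\rho^{-1/2}M_\gamma\rho^{1/2}$. The operator $1-\sum\partial^\gamma M_\gamma$ has order $-2q$. The differential operator $\rho^{1/2}\partial^\gamma\rho^{-1/2}-\partial^\gamma$ has order at most $q-1$ and coefficients in $C_b^\infty$. Hence $R=1-\sum\partial^\gamma\tilde M_\gamma$ is bounded from $H^n_\rho$ to $H^{n+1}_\rho$. Take $S_0=R^q$ and $S_\gamma=\tilde M_\gamma(1+R+\dots+R^{q-1})$.
\end{proof}

\subsection{Stochastic flows}

Let $X_t=X_t(x)$ be the solution started from $x$ at a fixed initial time, and let $J_t=\nabla_xX_t$. The symbol $\E$ averages over the noise, and $\bE$ also integrates $x$ against the initial law. Let $D$ be the Malliavin derivative, with values in the space $\mathcal H$ of square integrable $\R^d$-valued functions of time, and let $\delta$ be its adjoint.

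Consider a Hilbert space valued random variable $R$ that is smooth in the Malliavin sense and in its parameters. The parameters are $x$ and, in Appendix~\ref{app:upper}, a vector $r$ with $|r|\le1$. We write $R=O_k(\lambda)$ if $R$ and all its mixed derivatives of total order at most $k$ have $L^p(\mathbb P)$ norm at most $C_p\lambda$ for every $p<\infty$. The constants must be uniform in the parameters and in all times and scales that occur.

We use these standard facts (\citealp[Chapter~4]{kunita}; \citealp[Sections~1.3, 1.5, 2.2 and 2.3]{nualart}).
\begin{itemize}
\item The map $x\mapsto X_t(x)$ is almost surely a smooth diffeomorphism, and $D_\tau X_t=J_tJ_\tau^{-1}\sigma(X_\tau,\tau)1_{\tau\le t}$.
\item The variables $X_t-x$, $J_t$ and $J_t^{-1}$ are $O_7(1)$. Hence $g(X_t)=O_k(\|g\|_{C_b^k})$ for smooth $g$ and $k\le7$.
\item A product of $O_k(\lambda)$ and $O_k(\lambda')$ is $O_k(\lambda\lambda')$. By Meyer's inequalities, $u=O_k(\lambda)$ implies $\delta(u)=O_{k-1}(\lambda)$.
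\end{itemize}
Since $\delta$ extends the It\^o integral, it follows that
\begin{equation}\label{incr}
X_{t+h}-X_t=O_6(\sqrt h).
\end{equation}
In the next lemma, Sobolev norms are taken in the starting point $x$.

\begin{lemma}\label{lem:comp}
If $|n|\le3$, $R=O_{|n|+1}(\lambda)$ and $g\in H^n_\rho\cap H^0_\rho$, then $\E\|R\,g(X_t)\|_n^2\le C\lambda^2\|g\|_n^2$.
\end{lemma}

\begin{proof}
Take $\lambda=1$, and first let $n=0$. Put
\[
M(x)=|R|^2(\det J_t)^{-1}\exp\Big((C_0+1)\sqrt{1+|X_t-x|^2}\Big).
\]
The coefficients are bounded, so $X_t-x$ has exponential moments of every order, uniformly in $x$. Thus $M$ and $\nabla_xM$ are bounded in every $L^p(\mathbb P)$. Morrey's inequality gives $\E\sup_{Q_z}M\le C$ on each cube $Q_z=z+[0,1)^d$, $z\in\mathbb Z^d$. Substituting $y=X_t(x)$ on each cube yields
\[
\|R\,g(X_t)\|_0^2\le C\sum_z\Big(\sup_{Q_z}M\Big)\int g(y)^2e^{-|y-z|}\rho(y)\,\dd y .
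\]
Taking expectations proves the case $n=0$. The case $n>0$ follows by the chain rule.

For $n<0$ we use induction on $|n|$. Lemma~\ref{lem:div} gives $g=g^0+\sum_i\partial_ig^i$ with $g^i\in H^1_\rho$ and $\|g^i\|_{n+1}\le C\|g\|_n$ for $0\le i\le d$. With $R_{ki}=R\,(J_t^{-1})_{ki}$,
\[
R\,(\partial_ig^i)(X_t)=\sum_k\Big(\partial_{x_k}\big[R_{ki}\,g^i(X_t)\big]-(\partial_{x_k}R_{ki})\,g^i(X_t)\Big).
\]
Now apply the case $n+1$ with the factors $R$, $R_{ki}$ and $\partial_{x_k}R_{ki}$, all of which are $O_{|n|}(1)$.
\end{proof}

\begin{lemma}\label{lem:density}
If $X_0$ has the admissible density $\rho$, then $X_t$ has a density $\rho q_t$ with $q_t\ge C^{-1}$ and $\|q_t\|_{C_b^3}\le C$ for $t\in[0,T]$.
\end{lemma}

\begin{proof}
For a density of the form $\rho q$, the forward equation reads $\partial_tq=\frac12a:\nabla^2q+\tilde f\cdot\nabla q+\tilde cq$ with $q_0=1$. Here $\tilde f$ and $\tilde c$ are bounded in $C_b^6$. The Feynman--Kac formula gives a smooth solution $q_t(x)=\E\exp\int_0^t\tilde c(Y_\tau(x),t-\tau)\dd\tau$, where $Y$ is the flow with the time-reversed coefficients $(\tilde f,a)$. The bounds follow from this formula by differentiation in $x$. Pairing $\rho q$ with solutions of the backward equation identifies it as the density of $X_t$.
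\end{proof}

Finally, let $L$ and $\hat L$ be the generators of \eqref{sde} and \eqref{sdehat}, and write
\[
\hat L-L=\sum_{1\le|\beta|\le2}c_\beta\,\partial^\beta,\qquad k_\beta=3-|\beta| .
\]
Up to factors $\frac12$, the $c_\beta$ are the entries of $\hat f-f$ and $\hat a-a$. Thus $\sum_\beta\|c_\beta\|_{-k_\beta}\asymp\|f-\hat f\|_{-2}+\|a-\hat a\|_{-1}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For a possibly random function $V_t(x)$, put $[V]_n^2=\int_0^T\E\|V_t\|_n^2\,\dd t$.

\subsection*{Step 1: reduction to a linear estimate}

For $\theta\in[0,1]$, let $\mu_\theta$ be the path law with generator $L+\theta(\hat L-L)$. Its coefficients lie in $\mathcal C(K)$, and $\theta\mapsto\mu_\theta$ is Lipschitz in $W_2$ by the synchronous coupling. Fix an orthonormal basis $(b_i)$ of $L^2([0,T];\R^d)$ made of continuous functions, and let
\[
F(X)=\varphi\big(\langle X,b_1\rangle,\dots,\langle X,b_N\rangle\big),\qquad\varphi\in C_c^\infty(\R^N).
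\]
Its gradient $\nabla F=\sum_i\partial_i\varphi\,b_i$ satisfies $\|\nabla F\|=|\nabla\varphi|$.

Fix $\theta$. From now on $X$, $f$ and $\sigma$ refer to $\mu_\theta$. Let $X^{s,r}$ equal $X$ up to and including time $s$, and afterwards solve the SDE restarted from $X_s+r$. We claim that
\begin{equation}\label{deriv}
\frac{\dd}{\dd\theta}\int F\,\dd\mu_\theta=\sum_\beta\Lambda_\beta(c_\beta),
\end{equation}
where
\[
\Lambda_\beta(c)=\int_0^T\Lambda^s_\beta\big(c(\cdot,s)\big)\dd s,\qquad
\Lambda_\beta^s(g)=\partial_r^\beta\,\bE\big[g(X_s)F(X^{s,r})\big]\Big|_{r=0}.
\]
To see this, let $Z_t=(\int_0^tX_\tau\cdot b_i(\tau)\dd\tau)_{i\le N}$. Let $U(s,y,z)$ be the expectation of $\varphi(Z_T)$ when $(X,Z)$ starts from $(y,z)$ at time $s$. This function has bounded derivatives in $(y,z)$ and solves the backward equation of $(X,Z)$. It\^o's formula under $\mu_{\theta'}$ gives
\[
\int F\,\dd(\mu_{\theta'}-\mu_\theta)=(\theta'-\theta)\int\!\!\int_0^T(\hat L-L)U(s,X_s,Z_s)\,\dd s\,\dd\mu_{\theta'} .
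\]
Dividing by $\theta'-\theta$ and letting $\theta'\to\theta$ proves \eqref{deriv}.

We shall prove, with $C$ independent of $\theta$, $N$ and $F$, that
\begin{equation}\label{goal}
|\Lambda_\beta(c_\beta)|\le C\,[c_\beta]_{-k_\beta}\,\|\nabla F\|_{L^2(\mu_\theta)} .
\end{equation}
This implies the theorem. Indeed, let $\nu_\theta$ be the law of the first $N$ coordinates under $\mu_\theta$, and let $M=C\sum_\beta[c_\beta]_{-k_\beta}$. For $\psi\in C_c^\infty((0,1)\times\R^N)$, \eqref{deriv} and \eqref{goal} give
\[
\Big|\iint\partial_\theta\psi\,\dd\nu_\theta\dd\theta\Big|\le M\|\nabla\psi\|_{L^2(\dd\nu_\theta\dd\theta)} .
\]
By the Riesz theorem, $\partial_\theta\nu_\theta+\nabla\cdot(v\nu_\theta)=0$ for some $v$ with $\|v\|_{L^2(\dd\nu_\theta\dd\theta)}\le M$. A narrowly continuous solution of this equation with finite second moments satisfies $W_2(\nu_0,\nu_1)\le\|v\|_{L^2(\dd\nu_\theta\dd\theta)}$ \citep[Theorem~8.3.1]{ags}. As $N\to\infty$, the projections of $\mu$ and $\hat\mu$ converge to these laws in $W_2$. Hence $W_2(\mu,\hat\mu)\le M$.

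\subsection*{Step 2: localized integration by parts}

Extend the equation to $[-1,0)$ by $\sigma=I$ and $f=\frac12\nabla\log\rho$, and start it at time $-1$ from $x\sim\rho$. These coefficients leave $\rho$ invariant, so the law on $[0,T]$ is unchanged. Fix $s\in[0,T]$ and write $X$ for $X^{s,r}$. The facts listed in Appendix~\ref{app:aux} still hold, because derivatives in $r$ solve the same variational equations after time $s$. Moreover, $\nabla_rX_t=J_tJ_s^{-1}1_{t>s}$.

A \emph{direction} is a pair $\xi=(e,u)$, where $e\in\R^d$ is constant and $u$ is a smooth random element of $\mathcal H=L^2([-1,T];\R^d)$. We identify $u$ with $(0,u)$ and set
\[
\partial_\xi H=e\cdot\nabla_rH+\langle DH,u\rangle_{\mathcal H},\qquad
\cL_\xi H=\partial_\xi H-H\delta(u)=e\cdot\nabla_rH-\delta(Hu).
\]
For every smooth $\mathcal H$-valued $v$,
\begin{equation}\label{comm}
\cL_\xi\delta(v)=\delta(v'),\qquad v'=[\xi,v]-\delta(u)v,\qquad[\xi,v]=\partial_\xi v-\partial_vu .
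\end{equation}
Indeed, the commutation rule for $D$ and $\delta$ gives $\partial_u\delta(v)=\delta(\partial_uv)+\langle u,v\rangle_{\mathcal H}+\operatorname{Tr}(Du\,Dv)$. The last two terms are symmetric in $u$ and $v$, so $\partial_\xi\delta(v)=\delta([\xi,v])+\partial_v\delta(u)$. It remains to use $\delta(\delta(u)v)=\delta(u)\delta(v)-\partial_v\delta(u)$. By symmetry of second derivatives we also have $\partial_{[\xi,v]}=\partial_\xi\partial_v-\partial_v\partial_\xi$.

For $0<h\le1$ and $1\le i\le d$, let $\psi_h(t)=(1-|t-s|/h)_+$ and
\[
u_i^h(t)=\psi_h'(t)\,\sigma(X_t,t)^{-1}J_tJ_s^{-1}e_i,\qquad
\sZ_i^h=(0,u_i^h),\qquad\sA_i^h=(e_i,u_i^h1_{t>s}).
\]
The $\mathcal H$-components of these directions are $O_7(h^{-1/2})$. The formulas for $DX_t$ and $\nabla_rX_t$ give
\begin{equation}\label{action}
\partial_{\sZ_i^h}X_t=\psi_h(t)J_tJ_s^{-1}e_i,\qquad
\partial_{\sA_i^h}X_t=1_{t>s}\,\psi_h(t)J_tJ_s^{-1}e_i .
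\end{equation}
Both expressions are deterministic constants when $t=s$ or $|t-s|\ge h$.

Let $\mathcal U_h$ be the set of smooth $\mathcal H$-valued $v$ that are supported in $[s-h,s+h]$ and satisfy $\partial_vX_s=0$ for all $(x,r)$. Let $\mathcal V_h\subset\mathcal U_h$ consist of those that also satisfy $\partial_vX_t=0$ for $|t-s|\ge h$. Both sets are closed under sums and under multiplication by smooth scalar random variables.

A \emph{word} $\sw=\xi_1\cdots\xi_n$ is a sequence of letters from $\{\sA_i,\sZ_i\}$ whose first letter is some $\sA_i$. Its weight at scale $h$ is $H^h_\sw=\cL_{\xi_n^h}\cdots\cL_{\xi_1^h}1$.

\begin{lemma}\label{lem:words}
For a word $\sw$ of length $1\le n\le4$, the following hold.
\begin{enumerate}
\item[(a)] $H_\sw^h=O_{7-n}(h^{-n/2})$, and $H_\sw^h=\delta(v)$ for some $v\in\mathcal U_h$.
\item[(b)] $H_\sw^{h/4}-H_\sw^h=\delta(v)$ for some $v\in\mathcal V_h$.
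\end{enumerate}
In both cases $v=O_{8-n}(h^{-n/2})$ and $\partial_vX_t=O_2(h^{(1-n)/2})$.
\end{lemma}

\begin{proof}
Let $\xi^h=(e,u^h)$ be one of the directions $\sA_i^h,\sZ_i^h$. Suppose that $t=s$ or $|t-s|\ge h$, and that $\partial_vX_t=0$. Since $\partial_{\xi^h}X_t$ is constant,
\[
\partial_{[\xi^h,v]}X_t=\partial_{\xi^h}\partial_vX_t-\partial_v\partial_{\xi^h}X_t=0 .
\]
Thus the map $v\mapsto v'$ in \eqref{comm} preserves $\mathcal U_h$ and $\mathcal V_h$. It sends $O_k(\lambda)$ to $O_{k-1}(\lambda h^{-1/2})$ for $1\le k\le7$.

For $n=1$ we have $H_\sw^h=-\delta(u_i^h1_{t>s})$, and $u_i^h1_{t>s}\in\mathcal U_h$ because $X$ is adapted. Iterating \eqref{comm} proves (a).

By \eqref{action}, $u^h-u^{h/4}\in\mathcal V_h$. This gives (b) for $n=1$. The induction step follows from \eqref{comm}, part (a), and the identity
\[
H^{h/4}_{\sw\xi}-H^h_{\sw\xi}=\cL_{\xi^h}\big(H_\sw^{h/4}-H_\sw^h\big)+\delta\big(H_\sw^{h/4}(u^h-u^{h/4})\big).
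\]
Finally, $\partial_vX_t=\langle1_{[s-h,s+h]}DX_t,v\rangle_{\mathcal H}$, and the first factor is $O_7(h^{1/2})$.
\end{proof}

\subsection*{Step 3: expansion over time scales}

For $g\in C_b^\infty(\R^d)$ and $l\ge0$, put
\[
I_l(\sw,g)=\bE\big[g(X_s)F(X)H_\sw^{4^{-l}}\big]\Big|_{r=0},\qquad I_{-1}(\sw,g)=0 .
\]
We write $\cT_{l,n}(g)$ for any quantity $\bE[g(X_s)\langle\nabla F,Y^s\rangle]$, taken at $r=0$, in which the process $Y^s$ does not depend on $F$ or $g$ and satisfies
\begin{equation}\label{type}
Y^s_t=O_2(2^{l(n-1)}),\qquad Y^s_t=0\ \text{ for }|t-s|>(T+4)4^{-l}.
\end{equation}
The processes that occur below are given by explicit formulas and are jointly measurable in $(s,t)$.

For a word $\sw$ of length $n$ we have
\begin{align}
I_l(\sw,g)-I_{l-1}(\sw,g)&=\cT_{l,n}(g),&&n\le4,\label{rule1}\\
I_l(\sw,\partial_ig)+I_l(\sw\sZ_i,g)&=\cT_{l,n+1}(g),&&n\le3.\label{rule2}
\end{align}
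For \eqref{rule1}, note that $\partial_vX_s=0$ implies
\begin{equation}\label{ibp}
\bE[g(X_s)F\,\delta(v)]=\bE[g(X_s)\langle\nabla F,\partial_vX\rangle].
\end{equation}
If $l\ge1$, apply this to Lemma~\ref{lem:words}(b) with $h=4^{1-l}$. If $l=0$, apply it to part (a) with $h=1$; the support condition in \eqref{type} is then vacuous. For \eqref{rule2}, let $h=4^{-l}$, $\sZ=\sZ_i^h$ and $H=H^h_\sw$. By \eqref{action}, $(\partial_ig)(X_s)=\partial_\sZ[g(X_s)]$. Integration by parts gives
\[
I_l(\sw,\partial_ig)=-\bE[g(X_s)\cL_\sZ(FH)]=-I_l(\sw\sZ_i,g)-\bE[g(X_s)\langle\nabla F,H\partial_\sZ X\rangle],
\]
and $H\partial_\sZ X_t=O_2(2^{ln})$ vanishes for $|t-s|\ge h$.

Let $\sw_\beta$ be a word that consists of $\beta_i$ letters $\sA_i$ for each $i$. Then, uniformly in $s$,
\begin{equation}\label{rule3}
|\Lambda_\beta^s(g)-I_l(\sw_\beta,g)|\le C_F\,2^{-l}\|g\|_\infty .
\end{equation}
To prove this, let $h=4^{-l}$. The variable $X_s$ depends neither on $r$ nor on the noise after $s$. So $\partial_{r_i}\bE[g(X_s)H]=\bE[g(X_s)\cL_{\sA_i^h}H]$ for smooth $H$ and all $r$. Thus $\Lambda_\beta^s(g)$ is obtained by applying the operators of $\sw_\beta$ to $F$ under the expectation. For $\sA=\sA_i^h$ and $\sA'=\sA_k^h$,
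\begin{align*}
\cL_\sA F&=F\cL_\sA1+\partial_\sA F,\\
\cL_{\sA'}\cL_\sA F&=F\cL_{\sA'}\cL_\sA1+(\partial_{\sA'}F)\cL_\sA1+(\partial_\sA F)\cL_{\sA'}1+\partial_{\sA'}\partial_\sA F .
\end{align*}
The $b_i$ are bounded, so \eqref{action} gives $\partial_\sA F=O_1(C_Fh)$. Every term on the right sides, except the first in each line, is therefore $O_0(C_Fh^{1/2})$. This proves \eqref{rule3}.

From \eqref{rule1} and \eqref{rule3},
\begin{equation}\label{exp0}
\Lambda_\beta^s(g)=\sum_{l\ge0}\cT_{l,|\beta|}(g).
\end{equation}
Now let $|\gamma|=4-|\beta|$, and choose any $j\ge0$. Use \eqref{rule1} and \eqref{rule3} to pass from $\Lambda^s_\beta(\partial^\gamma g)$ to $I_j(\sw_\beta,\partial^\gamma g)$. Remove the derivatives from $g$ one at a time by \eqref{rule2}. Then apply \eqref{rule1} to the resulting word of length four. This gives
\begin{equation}\label{exp}
\Lambda_\beta^s(\partial^\gamma g)=\sum_{l>j}\cT_{l,|\beta|}(\partial^\gamma g)+\sum_{n=|\beta|+1}^4\cT_{j,n}(\partial^{\gamma_n}g)+\sum_{l=0}^j\cT_{l,4}(g),\qquad|\gamma_n|=4-n .
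\end{equation}
Every term has the form $\cT_{l,n}(\partial^\alpha g)$ with $|\alpha|=4-n$. Since $|\beta|\le2$, the pairs $(l,n)$ that occur in \eqref{exp} satisfy
\begin{equation}\label{geom}
\sum_{(l,n)}2^{(l-j)(n-3)}\le C,\qquad\text{uniformly in }j .
\end{equation}

\subsection*{Step 4: summation over frequencies}

Let $g\in C_c^\infty(\R^d\times[0,T])$. The integral of $\cT_{l,n}(g(\cdot,s))$ over $s$ equals $\bE\langle\nabla F,V\rangle$, where $V_t=\int_0^Tg(X_s,s)Y_t^s\,\dd s$. By Minkowski's inequality, \eqref{type} and Lemma~\ref{lem:comp}, for $\tau\in\{-1,0,1\}$,
\[
\big(\E\|V_t\|_\tau^2\big)^{1/2}\le C2^{l(n-1)}\int_{|t-s|\le(T+4)4^{-l}}\|g(\cdot,s)\|_\tau\,\dd s .
\]
Young's convolution inequality gives
\begin{equation}\label{young}
[V]_\tau\le C2^{l(n-3)}[g]_\tau .
\end{equation}
Also $|\bE\langle\nabla F,V\rangle|\le[V]_0\|\nabla F\|_{L^2(\mu_\theta)}$. Hence \eqref{exp0} yields
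\begin{equation}\label{low}
|\Lambda_\beta(g)|\le C[g]_0\|\nabla F\|_{L^2(\mu_\theta)} .
\end{equation}

Next let $g_j$ be the dyadic pieces of $g$ in $x$, and let $\epsilon_j=\max_{-1\le n\le4}2^{j(1-n)}[g_j]_n$. By \eqref{LP}, $\sum_j\epsilon_j^2\le C[g]_1^2$. Apply \eqref{exp} to $g_j$, with the same index $j$. We obtain $\Lambda_\beta(\partial^\gamma g_j)=\bE\langle\nabla F,V^j\rangle$, where \eqref{young} and \eqref{geom} give
\[
[V^j]_\tau\le C\sum_{(l,n)}2^{l(n-3)}[g_j]_{\tau+4-n}\le C\,2^{j\tau}\epsilon_j\sum_{(l,n)}2^{(l-j)(n-3)}\le C\,2^{j\tau}\epsilon_j,\qquad\tau=\pm1 .
\]
Apply Lemma~\ref{lem:sum} with $k=0$ for each $t$ and each realization of the noise, and integrate. All partial sums then satisfy $[\sum_jV^j]_0\le C[g]_1$. For fixed $F$, Lemma~\ref{lem:density} shows that $\Lambda_\beta$ is continuous for the norm $[\cdot]_0$. Therefore
\begin{equation}\label{high}
|\Lambda_\beta(\partial^\gamma g)|\le C[g]_1\|\nabla F\|_{L^2(\mu_\theta)},\qquad|\gamma|=k_\beta+1 .
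\end{equation}
By the same continuity, \eqref{low} and \eqref{high} extend to all $g$ with $[g]_{k_\beta+1}<\infty$.

Finally, decompose $c_\beta$ by Lemma~\ref{lem:div} with $q=k_\beta+1$. The functions $S_0c_\beta$ and $S_\gamma c_\beta$ have finite norm $[\cdot]_q$, and their norms $[\cdot]_1$ are at most $C[c_\beta]_{-k_\beta}$. Now \eqref{low} and \eqref{high} give \eqref{goal}. This proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:besov}}\label{app:besov}

Step~1 of Appendix~\ref{app:upper} applies to any initial law with a finite second moment, and $\sum_j\Pi_jc_\beta$ converges uniformly to $c_\beta$. So it suffices to prove, for $c=\Pi_jc_\beta$, that
\begin{equation}\label{goalB}
|\Lambda_\beta(c)|\le C\epsilon\,\|\nabla F\|_{L^2(\mu_\theta)},\qquad\epsilon=2^{-jk_\beta}\|c\|_\infty .
\end{equation}
We start the flow at time $0$ and do not extend it to the past. Steps~2 and~3 remain valid provided that $\sZ_i^h$ is used only when $h\le s$. Below we omit the common factor $\|\nabla F\|_{L^2(\mu_\theta)}$ from all bounds.

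We use two estimates. By \eqref{type} and Minkowski's inequality, the integral of $\cT_{l,n}(g)$ over any set of times $s$ is bounded by $C2^{l(n-3)}\|g\|_\infty$. By \eqref{ibp} and Lemma~\ref{lem:words}(a), a word of length $n$ satisfies
\begin{equation}\label{crude}
|I_l(\sw,g)|\le C2^{l(n-1)}\|g\|_\infty .
\end{equation}
For $j=0$, the first estimate and \eqref{exp0} give \eqref{goalB}. Let $j\ge1$.

For $s<4^{-j}$, write $\Lambda_\beta^s(c)=\sum_{l>j}\cT_{l,|\beta|}(c)+I_j(\sw_\beta,c)$. After integration over these $s$, the series contributes at most $C\epsilon$. The last term contributes at most $C4^{-j}2^{j(|\beta|-1)}\|c\|_\infty=C\epsilon$.

For $s\ge4^{-j}$, we use that the spectrum of $c$ lies in an annulus of radius comparable to $2^j$. By Bernstein's inequalities, $c=\sum_{|\gamma|=k_\beta+1}\partial^\gamma g_\gamma$ with $\|\partial^\alpha g_\gamma\|_\infty\le C2^{j(|\alpha|-1)}\epsilon$ for $|\alpha|\le3$. Let $l(s)\le j$ be the least $l\ge0$ with $4^{-l}\le s$, so that $2^{l(s)}\le Cs^{-1/2}$. Expand $\Lambda^s_\beta(\partial^\gamma g_\gamma)$ as in \eqref{exp}, but keep only $l>l(s)$ in the last sum. What is left over is $\pm I_{l(s)}(\sw,g_\gamma)$ for a word of length four. By \eqref{geom}, the terms $\cT_{l,n}$ contribute at most
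\[
C\sum_{(l,n)}2^{l(n-3)}2^{j(3-n)}\epsilon\le C\epsilon .
\]
By \eqref{crude}, the leftover term contributes at most $C2^{-j}\epsilon\int_{4^{-j}}^\infty s^{-3/2}\dd s\le C\epsilon$. This proves \eqref{goalB} and Theorem~\ref{thm:besov}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $X$ and $\hat X$ are the flows of \eqref{sde} and \eqref{sdehat} started at time $0$, and $P_t$, $\hat P_t$ are their semigroups. Put $\mathcal E=\sum_\alpha\|c_\alpha\|_{-k_\alpha}$, which is finite. For $1\le|\beta|\le2$ and $0<h\le1$, let
\[
m_h^\beta(x)=h^{-1}\E(X_h(x)-x)^\beta,
\]
and define $\hat m_h^\beta$ in the same way. These functions are bounded in $C_b^6$, uniformly in $h$. For $|\beta|=1$ they are time averages of the expected drift, and for $|\beta|=2$ the bound follows from \eqref{incr}.

Let $\rho\hat q_t$ be the density of $\hat\mu$ at time $t$, and let $\bar q=\int_0^{T/2}\hat q_t\,\dd t$. By Lemma~\ref{lem:density}, $1/\bar q$ is bounded in $C_b^3$.

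Fix $\beta$ and write $k=k_\beta$. Take $\phi\in C_c^\infty$ with $\|\phi\|_k\le1$, and let $\phi_j$ be its dyadic pieces. Let $h_j=\kappa4^{-j}$, where $0<\kappa\le\min(1,T/2)$ will be chosen at the end. Define
\[
\Phi_j(x,y)=\frac{\phi_j(x)}{\bar q(x)}\Big(\frac{(y-x)^\beta}{h_j}-m_{h_j}^\beta(x)\Big),\qquad
F(X)=\sum_{j=0}^N\int_0^{T/2}\Phi_j(X_t,X_{t+h_j})\,\dd t .
\]
By the Markov property,
\begin{equation}\label{response}
\int F\,\dd\mu=0,\qquad\int F\,\dd\hat\mu=\sum_{j\le N}\big(\phi_j,\hat m^\beta_{h_j}-m^\beta_{h_j}\big)_\rho .
\end{equation}
No constant below depends on $N$ or $\phi$, and only those written $C_\kappa$ depend on $\kappa$.

\subsection*{Step 1: the functional detects $c_\beta$}

We show that
\begin{equation}\label{detect}
\Big|\int F\,\dd\hat\mu-\beta!\sum_{j\le N}(\phi_j,c_\beta)_\rho\Big|\le C\sqrt\kappa\,\mathcal E .
\end{equation}
Let $Q_x(y)=(y-x)^\beta$. Duhamel's formula $\hat P_h-P_h=\int_0^h\hat P_\tau(\hat L-L)P_{h-\tau}\dd\tau$ gives
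\[
(\hat m^\beta_h-m^\beta_h)(x)=\frac1h\int_0^h\sum_\alpha\E\big[c_\alpha(\hat X_\tau(x))R_\alpha\big]\dd\tau,\qquad
R_\alpha=(\partial^\alpha P_{h-\tau}Q_x)(\hat X_\tau(x)).
\]
By the binomial formula,
\[
P_uQ_x(y)=(y-x)^\beta+u\sum_{0\ne\beta'\le\beta}\binom\beta{\beta'}(y-x)^{\beta-\beta'}m_u^{\beta'}(y).
\]
For $1\le|\alpha|\le2$ and $\alpha\ne\beta$, the function $\partial_y^\alpha(y-x)^\beta$ is zero or linear in $y-x$. Thus \eqref{incr} yields $R_\alpha=\beta!\,1_{\alpha=\beta}+O_4(\sqrt h)$. It follows that
\[
\hat m_h^\beta-m_h^\beta=\beta!\,c_\beta+G^hc_\beta+\sum_\alpha G_\alpha^hc_\alpha,
\]
where
\[
G^h=\frac{\beta!}h\int_0^h(\hat P_\tau-1)\dd\tau,\qquad
G_\alpha^hg=\frac1h\int_0^h\E\big[g(\hat X_\tau)(R_\alpha-\beta!\,1_{\alpha=\beta})\big]\dd\tau .
\]
Let $|n|\le3$. By Lemma~\ref{lem:comp}, $G_\alpha^h$ has norm at most $C\sqrt h$ on $H^n_\rho$, and $\hat P_\tau$ has norm at most $C$. Since $\hat P_\tau-1=\int_0^\tau\hat L\hat P_u\,\dd u$, the operator $G^h:H_\rho^n\to H_\rho^{n-2}$ has norm at most $Ch$. The adjoints with respect to $(\cdot,\cdot)_\rho$ therefore satisfy, for $0\le n\le3$,
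\[
\|(G^{h_j})^*\phi_j\|_n\le C\kappa4^{-j}\|\phi_j\|_{n+2},\qquad
\|(G_\alpha^{h_j})^*\phi_j\|_n\le C\sqrt\kappa\,2^{-j}\|\phi_j\|_n .
\]
Lemma~\ref{lem:sum} and \eqref{LP} now give
\begin{align*}
\Big\|\sum_j(G^{h_j})^*\phi_j\Big\|_k^2&\le C\kappa^2\sum_j\big(4^{-3j}\|\phi_j\|_{k+3}^2+4^{-j}\|\phi_j\|_{k+1}^2\big)\le C\kappa^2,\\
\Big\|\sum_j(G_\alpha^{h_j})^*\phi_j\Big\|_{k_\alpha}^2&\le C\kappa\sum_j\big(4^{-2j}\|\phi_j\|_{k_\alpha+1}^2+\|\phi_j\|_{k_\alpha-1}^2\big)\le C\kappa\|\phi\|^2_{k_\alpha-1}\le C\kappa .
\end{align*}
The last inequality uses $k_\alpha-1\le1\le k$. Pairing these sums with $c_\beta$ and $c_\alpha$ in \eqref{response} proves \eqref{detect}.

\subsection*{Step 2: the functional is controlled by $W_2$}

We show that
\begin{equation}\label{control}
\Big|\int F\,\dd(\hat\mu-\mu)\Big|\le C_\kappa W_2(\mu,\hat\mu).
\end{equation}
Put
\[
\Gamma_j(x)=\max_{|\alpha|\le2}\ \sup_{|x'-x|\le2^{-j}}2^{j(k-|\alpha|)}|\partial^\alpha\phi_j(x')|,\qquad
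M_j(x,y)=\Gamma_j(x)\big(1+2^j|y-x|\big)^2 .
\]
Apply the embedding $H^d\subset L^\infty$ on balls of radius $2^{-j}$, on which $\rho$ varies by a bounded factor. With \eqref{LP}, this gives
\[
\sum_j\|\Gamma_j\|_0^2\le C\sum_j\sum_{n=0}^{d+2}4^{j(k-n)}\|\phi_j\|_n^2\le C .
\]
By the Markov property, \eqref{incr} and Lemma~\ref{lem:density}, for all $t\le T/2$,
\begin{equation}\label{Mbound}
\sum_j\bE\,M_j(X_t,X_{t+h_j})^2+\sum_j\bE\,M_j(\hat X_t,\hat X_{t+h_j})^2\le C .
\end{equation}

If $|x'-x|$ and $|y'-y|$ are at most $2^{-j}$, then the definition of $\Phi_j$ and $k=3-|\beta|$ give
\begin{equation}\label{Phi}
|\nabla^n\Phi_j(x',y')|\le C_\kappa2^{j(n-1)}M_j(x,y),\qquad n=0,1,2 .
\end{equation}
Let $\omega_j(u)=\min(2^j|u|^2,2^{-j})$. For all $u,v\in\R^d$ we claim that
\begin{multline}\label{taylor}
\big|\Phi_j(x+u,y+v)-\Phi_j(x,y)-1_{|u|\le2^{-j}}\,u\cdot\nabla_x\Phi_j(x,y)-1_{|v|\le2^{-j}}\,v\cdot\nabla_y\Phi_j(x,y)\big|\\
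\le C_\kappa\big(M_j(x,y)+M_j(x+u,y+v)\big)\big(\omega_j(u)+\omega_j(v)\big).
\end{multline}
If $|u|,|v|\le2^{-j}$, this is Taylor's formula with \eqref{Phi}. Otherwise $\omega_j(u)+\omega_j(v)\ge2^{-j}$, and \eqref{Phi} bounds each of the four terms on the left separately.

Now take any coupling $(X,\hat X)$ of $\mu$ and $\hat\mu$, and let $Y=\hat X-X$. We write $\bE$ also for expectation under this coupling. Define
\[
v_j(t)=1_{[0,T/2]}(t)\,\nabla_x\Phi_j(X_t,X_{t+h_j})+1_{[h_j,T/2+h_j]}(t)\,\nabla_y\Phi_j(X_{t-h_j},X_t).
\]
Apply \eqref{taylor} with $u=Y_t$ and $v=Y_{t+h_j}$, integrate over $t$ and sum over $j$. This gives
\begin{equation}\label{linear}
F(\hat X)-F(X)=\int_0^TY_t\cdot\!\!\sum_{j\le N:\ |Y_t|\le2^{-j}}\!\!v_j(t)\,\dd t+\mathcal R .
\end{equation}
Since $\sum_j\omega_j(u)^2\le C|u|^2$, the Cauchy--Schwarz inequality and \eqref{Mbound} give $\bE|\mathcal R|\le C_\kappa(\bE\|Y\|^2)^{1/2}$.

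The sum in \eqref{linear} runs over an initial segment of indices. So it is bounded by $v^*(t)=\max_{l\le N}|\sum_{j\le l}v_j(t)|$. The law of $v^*(t)$ depends only on $\mu$, and we may compute it using the flow $X_t(x)$ with $x\sim\rho$. By \eqref{incr}, each component of $v_j(t)$ is a sum of boundedly many terms $R\,(\partial^\alpha\phi_j)(X_{t'})$, where $|\alpha|\le1$, $t'\in\{t,t-h_j\}$ and $R=O_2(C_\kappa2^{j(k-|\alpha|)})$. Lemma~\ref{lem:sum}, Lemma~\ref{lem:comp} and \eqref{LP} give, in this order,
\[
\bE\,v^*(t)^2\le C\sum_j\E\big(4^{-j}\|v_j(t)\|_1^2+4^j\|v_j(t)\|_{-1}^2\big)
\le C_\kappa\sum_j\sum_{n=-1}^24^{j(k-n)}\|\phi_j\|_n^2\le C_\kappa .
\]
Hence $\bE|F(\hat X)-F(X)|\le C_\kappa(\bE\|Y\|^2)^{1/2}$. Taking the infimum over couplings proves \eqref{control}.

\subsection*{Step 3: conclusion}

Combine \eqref{response}, \eqref{detect} and \eqref{control}, and let $N\to\infty$. We obtain
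\[
|(\phi,c_\beta)_\rho|\le C_\kappa W_2(\mu,\hat\mu)+C\sqrt\kappa\,\mathcal E .
\]
Taking the supremum over $\phi$ and summing over $\beta$ gives $\mathcal E\le C_\kappa W_2(\mu,\hat\mu)+C\sqrt\kappa\,\mathcal E$. Choose $\kappa$ so that $C\sqrt\kappa\le\frac12$. Then $\mathcal E\le2C_\kappa W_2(\mu,\hat\mu)$, which proves Theorem~\ref{thm:lower}.\qed

\end{document}
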